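# A sharp capacity law for top-1 routers and nearest-neighbor representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-1 router sends each input to the expert with the largest affine score. If every expert returns a fixed label, the model is essentially a nearest-prototype classifier. Hajnal, Liu and Turán left open *how many prototypes are needed to represent an arbitrary Boolean function of $n$ variables*, and proved an upper bound of order $2^n/n$. We determine the answer together with its leading constant. It is $(1+o(1))\,2^n/(n\log_2 n)$, both for the hardest function and for almost every function. Our construction adapts the template–dictionary decomposition that Nandakumar et al. used to explain task routing in mixture-of-experts transformers: one score stores one template and a long chain of keys that share it. We also obtain the sharp asymptotics for almost every function with $q$ labels, for $2\le q\le 2^{n^{1-\epsilon}}$.

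## 1 Introduction

Sparse mixture-of-experts (MoE) layers choose an expert by comparing affine scores (Fedus et al., 2022). Nearest-neighbor classifiers make the same kind of comparison, since squared distances to prototypes are affine up to a common term. In both models, the partition of the inputs already stores information about their labels.

Hajnal et al. (2022) measured this storage by the *nearest-neighbor complexity* $\mathrm{NN}(f)$, the least number of labeled prototypes in $\mathbb R^n$ that represent a Boolean function $f$. They showed that $(4+o(1))2^n/n$ prototypes always suffice and that almost all functions need more than $2^{n/2}/n$. They asked for the gap to be narrowed. The underlying question is to **determine the asymptotic nearest-neighbor complexity of the hardest Boolean function**.

We approach it through an idea of Nandakumar et al. (2026). They describe knowledge by templates and dictionaries, and route each task to its own expert. The expert handles every combination of a template with a dictionary entry, although its size is only the sum of the two sizes. We show that **every truth table can be divided into such tasks, each stored in a single routing score, with asymptotically no wasted capacity**.

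**Our contributions.** A short counting argument shows that one score stores at most $(1+o(1))n\log_2 n$ bits. Our main work is to attain this bound without losing a constant factor, even for adversarial functions.

- We prove that every Boolean function has a representation with $(1+o(1))2^n/(n\log_2 n)$ prototypes, and that almost every function needs this many.
- We find the corresponding formula, again with its constant, for almost every function with $q$ labels.
- We deduce the asymptotic VC dimension of routers with many experts on Boolean inputs.

Section 2 discusses earlier work, and Section 3 sets up the data and routing models. Section 4 states the theorems. Section 5 gives the main proofs, and the appendix contains the supporting lemmas and the case of many labels.

## 2 Related work

### 2.1 Nearest-neighbor complexity

The upper bound of Hajnal et al. (2022, Theorem 5) spends a constant number of prototypes on each Hamming ball of radius one. We know of no published improvement to it. Anthony (2026) strengthens their lower bound and also studies Boolean prototypes. Counting sign patterns, the usual route to VC bounds for prototype classifiers (see Gunn and Kuncheva, 2019), gives a lower bound of order $2^n/n^2$. That order is attained for exact hyperplane covers (arXiv:2612.40891). Our results show that neither $2^n/n^2$ nor $2^n/n$ is the correct order for prototypes.

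Kilic et al. (2023) treat symmetric functions. DiCicco et al. (2025) relate prototypes to the min-plus threshold functions of Hansen and Podolskii (2015), which are our binary routers. Lemma 3.5(b) is a variant of their conversion using one extra variable.

### 2.2 Task routing and capacity

From Nandakumar et al. (2026) we take the separation of templates from keys, the additive cost of a task, and the use of large penalties to silence other tasks. Their tasks are given in advance, and their facts are stored in feedforward experts. Here the tasks must be found, and everything is stored in the router. Jelassi et al. (2025) study memorization by MoE layers, and Su et al. (2026) study routing through tropical geometry.

### 2.3 Coding and covering methods

Our lower bound uses the argument of Chow (1961). Its extension to partitions is familiar from least-squares clustering (Aurenhammer et al., 1998). Grouping equal pieces of a truth table is due to Lupanov (1958). Our chains correspond to faces of the triangulation of Freudenthal (1942).

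The covering lemma uses the nibble method of Rödl (1985), in a weighted form as in Kahn (1996). Vu (2000) and Gould and Kelly (2025) exploit higher codegrees, and Alon et al. (2003) allow growing edge sizes. We prove the version we need directly. We also use the collision calculation behind the leftover hash lemma (Impagliazzo et al., 1989), superimposed codes (Kautz and Singleton, 1964), and codebooks with unconstrained positions (Kuznetsov and Tsybakov, 1974).

## 3 Preliminaries

Logarithms have base two, $[m]=\{1,\dots,m\}$, and $n$ is sufficiently large. Throughout,
$$\delta=\frac{\log\log n}{\log n}.$$
We fix $0<\epsilon<1$, and implied constants may depend on $\epsilon$. "Almost every" means all but a fraction tending to zero.

### 3.1 Data model for truth tables

**Definition 3.1 (Tokens, counters and addresses).** Let $L$ and $B$ be powers of two. A *counter* of range $L$ is a block of $\log L$ input bits, read as an integer in $\{0,\dots,L-1\}$.

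A *token* of size $B$ is a block of $B-1$ bits. The Hamming code partitions $\{0,1\}^{B-1}$ into balls of radius one. The value of the token is the position at which the block differs from the center of its ball, or $0$ at the center.

Given disjoint tokens and counters, an *address* specifies a ball for each token and the values of all unused bits. The inputs with one address form a *class*. They correspond bijectively to the tuples of token and counter values. A function of this tuple is *additive* if it is a sum of arbitrary functions of single tokens and an affine function of the counters.

On a class, every additive function is affine in the input $x$. Indeed, for a token with center $c$, the indicator of value $i\ge1$ is $x_i\oplus c_i\in\{x_i,1-x_i\}$, and the indicators of all values sum to one.

**Definition 3.2 (Keys and chains).** Choose powers of two $r\in[\log^2n,2\log^2n)$ and $L\in[n^3,2n^3)$, and put
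$$D=\left\lfloor\frac{n-n/\log n}{r-1+\log L}\right\rfloor,\qquad\text{so that}\qquad Dr=(1-O(1/\log n))\,n .$$
Take $D$ counters $b_j$ of range $L$ and $D$ tokens $a_j$ of size $r$. The *key* is the vector with coordinates $v_j=rb_j+a_j$. It ranges over $V=\{0,\dots,rL-1\}^D$.

A *chain* is a nonempty set of distinct keys satisfying, coordinatewise,
$$v^1\le v^2\le\dots\le v^t\le v^1+r\mathbf 1 .$$

**Definition 3.3 (Contexts and templates).** At least $n/\log n$ bits remain available for further tokens and counters. Their values form the *context*, which ranges over a set $Y$. Each class is thus a copy of $V\times Y$. The *row* of a function $f$ at key $v$ is $f(v,\cdot)$.

A *template* $\tau$ consists of an additive function $\beta_\tau$ on $Y$ and a label. A *task* consists of a template and a chain, which serves as its dictionary.

**Example.** For $D=r=2$, the set $\{(0,0),(1,0),(1,2),(2,2)\}$ is a chain, while $\{(1,0),(0,1)\}$ and $\{(0,0),(3,0)\}$ are not. In general, singletons and nonempty subsets of chains are chains.

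### 3.2 Routing models

**Definition 3.4 (Routers).** A *router* with $m$ experts consists of $m$ affine scores, each with a label. It computes a function $f$ on a finite set $X$ if, at every $x\in X$, all experts of maximal score have label $f(x)$. The least possible $m$ is $R(f)$.

Similarly, $\mathrm{NN}(f)$ is the least number of labeled points of $\mathbb R^n$ such that all points nearest to $x$ in Euclidean distance have label $f(x)$.

Expanding the squared distance gives $R(f)\le\mathrm{NN}(f)$. The following lemma, proved in the appendix, lets us work with routers on one class at a time.

**Lemma 3.5.** *Let $f$ be defined on $X\subseteq\{0,1\}^n$.*

*(a) $R(f)$ is at most the sum of $R(f|_{X\cap A})$ over all classes $A$.*

*(b) $\mathrm{NN}(f)\le R(f|_{x_n=0})+R(f|_{x_n=1})$.*

## 4 Theoretical results

### 4.1 Preliminaries: how much a router can store

We begin with the obstruction. Although the weights are arbitrary reals, the partition they induce is determined by a few small integers per expert.

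**Theorem 4.1 (Storage bound).** *On a set of $N$ points of $\{0,1\}^n$, routers with at most $m$ experts compute at most*
$$(eq)^m(1+N/m)^{m(n+1)}$$
*functions with values in $[q]$. Consequently, for $2\le q\le2^{n^{1-\epsilon}}$, almost every $f:\{0,1\}^n\to[q]$ satisfies*
$$R(f)\ge(1-O(\delta))\frac{2^n\log q}{n\log(n/\log q)} .$$

### 4.2 Main results: routing at full capacity

Our main theorem matches this bound for every Boolean function.

**Theorem 4.2 (Nearest-neighbor complexity).** *Every Boolean function $f$ of $n$ variables satisfies*
$$R(f)\le\mathrm{NN}(f)\le(1+O(\delta))\frac{2^n}{n\log n}.$$
*Hence both $R$ and $\mathrm{NN}$ equal $(1+O(\delta))\,2^n/(n\log n)$ at their maximum and for almost every $f$.*

The storage bound is also attained for larger output vocabularies.

**Theorem 4.3 (Many labels).** *For $2\le q\le2^{n^{1-\epsilon}}$ and almost every $f:\{0,1\}^n\to[q]$, both $R(f)$ and $\mathrm{NN}(f)$ equal*
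$$(1+O(\delta))\frac{2^n\log q}{n\log(n/\log q)} .$$

The rate of $\log n$ bits per weight is reached long before the router can represent every function.

**Corollary 4.4 (Capacity).** *For $m\ge2^{4n/\log n}$, binary routers with $m$ experts have VC dimension $(1+O(\delta))\min\{2^n,\,mn\log n\}$ on $\{0,1\}^n$. The same holds for classifiers with $m$ prototypes.*

## 5 Proofs of key results

After proving the storage bound, we show how to group keys that use the same template. This grouping is efficient when those keys form a random set. We then construct templates for which this is true regardless of the function.

### 5.1 Proof of Theorem 4.1

*Proof.* **Encoding the partition.** Add experts that never win until there are $m$, with scores $\ell_1,\dots,\ell_m$. Perturb the constant terms so that every input has a unique winner. A small perturbation preserves the function. Let $X_i$ be the set won by expert $i$.

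The data $\big(|X_i|,\sum_{x\in X_i}x\big)_{i\le m}$ determine the partition. Any partition with the same data has the same value of $\sum_i\sum_{x\in X_i}\ell_i(x)$, and the original partition is the unique maximizer of this sum.

There are at most $\binom{N+m}{m}\le e^m(1+N/m)^m$ choices of sizes. Given the sizes, there are at most $\prod_i(1+|X_i|)^n\le(1+N/m)^{mn}$ choices of sums. The labels contribute a factor $q^m$.

**Counting functions.** Put $a=n/\log q\in[n^\epsilon,n]$ and $m=\lfloor 2^n/((1+K\delta)\,a\log a)\rfloor$, where $K$ is a constant. The logarithm of the number of computable functions is at most $m\,(n\log a+O(n\log\log n))$, with an implied constant independent of $K$. The logarithm of the number of all functions is
$$2^n\log q\ge m\,(n\log a+K\epsilon\, n\log\log n).$$
Taking $K$ large proves the claim. ∎

### 5.2 From templates to experts

We need two facts about chains, both proved in the appendix. First, one score can select a chain and store a number for each of its keys.

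**Lemma 5.1 (Isolating a dictionary).** *There is a function $Q:V\to\mathbb Z$ such that the following hold for every chain $C$.*

*(a) Some additive function $\ell_C$ satisfies $\ell_C=Q$ on $C$ and $\ell_C\le Q-1$ outside $C$.*

*(b) Every real function on $C$ extends to an additive function on $V$.*

Second, a random set of keys splits into long chains.

**Lemma 5.2 (Covering by dictionaries).** *Let $1\le h\le n^{1-\epsilon}$ and $2^{-h}\le p\le1$. Suppose that $U\subseteq V$ contains each key independently with probability at most $p$. The least number of chains partitioning $U$ has expectation at most*
$$(1+O(\delta))\,p|V|\,\frac{\log(1/p)+28\log n}{n\log(n/h)} .$$

Say that a set $T$ of templates *fits* a row if there are real *offsets* $\alpha_\tau$ such that the router with scores $\beta_\tau+\alpha_\tau$, $\tau\in T$, computes that row.

**Proposition 5.3 (Task routing).** *Let $1\le h\le n^{1-\epsilon}$. Let $\mathcal T$ be a finite indexed family of templates, with numbers $p_\tau\in[2^{-h},1]$. Let $f$ be a fixed or random function on $V\times Y$. Suppose that the random sets $T_v\subseteq\mathcal T$, $v\in V$, are independent, that $T_v$ always fits $f(v,\cdot)$, and that $\Pr(\tau\in T_v)\le p_\tau$. Then*
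$$\mathbb E\,R(f)\le(1+O(\delta))\frac{|V|\,\Phi}{n\log(n/h)},\qquad \Phi=\sum_{\tau\in\mathcal T}p_\tau\big(\log(1/p_\tau)+28\log n\big).$$

*Proof.* Let $\alpha_{v,\tau}$ be the offsets used at key $v$. For each $\tau$, partition $\{v:\tau\in T_v\}$ into as few chains as possible. By Lemma 5.2, the expected total number of chains satisfies the stated bound.

For each resulting task $(\tau,C)$, extend $v\mapsto\alpha_{v,\tau}$ from $C$ to an additive function $\alpha_{C,\tau}$. Create an expert with the label of $\tau$ and the additive score
$$M\ell_C(v)+\alpha_{C,\tau}(v)+\beta_\tau(y).$$
At a key $v$, the experts whose chains contain $v$ correspond bijectively to $T_v$. Their scores are $MQ(v)+\alpha_{v,\tau}+\beta_\tau(y)$, so they compute the row. For every other expert, the first term is smaller by at least $M$. Such an expert cannot win when $M$ is large. ∎

### 5.3 Proof of Theorem 4.2

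It remains to find templates with $\Phi\approx|Y|$, that is, with a cost of one bit per context. The difficulty is that the bounds $p_\tau$ must hold for all keys, whose rows are arbitrary. We use masks to make the pieces of each row evenly distributed, and a random shift to hide which piece occurs where.

*Proof.* Use labels $\pm1$ and fix one class.

**Construction of the contexts.** Put $B=r^4$. A context consists of one token $u$ of size $r$, with its values renamed $1,\dots,r$, and $r$ tokens $y=(y_1,\dots,y_r)$ of size $B$. This takes $O(\log^{10}n)$ bits, and $|Y|=rB^r$. Define the additive function
$$\mu(u,y)=B^{u-1}+\sum_{a=1}^r y_aB^{a-1}\in[J],\qquad J=B^r+B^{r-1}.$$
*Fiber* $j$ is the set $\{\mu=j\}$. It contains at most one context for each value of $u$.

For $c\in[B-1]^r$, the fiber with index $\sum_a c_aB^{a-1}$ is exactly
$$\{(u,c-e_u):u\in[r]\},$$
where $e_u$ is a unit vector. Call these $F=(B-1)^r$ fibers *regular*. We have $B^r-F\le rB^{r-1}$ and $J-F\le(r+1)B^{r-1}$.

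**Construction of the masks.** Fix a row $g$. A *mask* is a table $\omega:[r]\times[B-1]\to\{\pm1\}$. It gives the regular fiber $c$ a *code* $\chi(c)\in\{\pm1\}^r$, defined by
$$\chi(c)_u=g(u,c-e_u)\,\omega(u,c_u).$$
Let $N_\chi$ count the regular fibers with code $\chi$. For each code, call the first $\min\{N_\chi,(B/2)^r\}$ of them *ordinary*. All other fibers $j\in[J]$ are *exceptional*.

For a uniformly random mask, $\Pr(\chi(c)=\chi(c'))\le2^{-|\{u:\,c_u\ne c'_u\}|}$. Summing over pairs gives $\mathbb E\sum_\chi N_\chi^2\le F(B/2)^r$. Therefore
$$\mathbb E\sum_\chi(N_\chi-2^{-r}F)^2\le2^{-r}F(B^r-F)\le2^{-r}B^{2r}r^{-3}.$$
By Cauchy–Schwarz, $\mathbb E\sum_\chi|N_\chi-2^{-r}F|\le B^rr^{-3/2}$. The expected number of exceptional fibers is thus at most
$$B^rr^{-3/2}+(r+1)B^{r-1}\le J/(2r).$$

Draw $n^2$ independent masks. By Hoeffding's inequality, their average number of exceptional fibers exceeds $J/r$ with probability at most $\exp(-n^2/(2r^2))<2^{-n}$. There are at most $2^n$ rows. We can therefore fix masks $\omega_1,\dots,\omega_{n^2}$ for which this average is at most $J/r$ at every key.

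**Construction of the templates.** For $\kappa\in[n^2]$ and $\chi\in\{\pm1\}^r$, define
$$\psi_{\kappa,\chi}(y)=-\sum_{a=1}^r\chi_a\sum_{b=1}^{y_a}\omega_\kappa(a,b).$$
This function is additive. If the regular fiber $c$ has code $\chi$ under $\omega_\kappa$, then
$$\psi_{\kappa,\chi}(c-e_u)-\psi_{\kappa,\chi}(c)=\chi_u\,\omega_\kappa(u,c_u)=g(u,c-e_u).\tag{1}$$
Put $\Lambda=2rB$. For each $i\in[(n+1)J]$, include the following templates.

| Template | Function | Label | $p_\tau$ |
|---|---|---|---|
| background $(i)$ | $2\Lambda i\mu$ | $-1$ | $1/n$ |
| main $(i,\kappa,\chi)$ | $2\Lambda i\mu+\psi_{\kappa,\chi}$ | $+1$ | $2^{-r}n^{-3}$ |
| patch $(i,a)$, $a\in[r]$ | $2\Lambda i\mu+2\cdot\mathbf 1[u=a]$ | $+1$ | $1/(rn)$ |

**Selection of templates by each key.** Each key $v$ independently draws a uniform pair $(\kappa,\zeta)\in[n^2]\times[nJ]$ and classifies its fibers using $\omega_\kappa$. For every $j\in[J]$, it puts the following templates into $T_v$.

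- The background $(j+\zeta)$, with offset $-\Lambda j^2$.
- If $j$ is the ordinary fiber $c$, the main template $(j+\zeta,\kappa,\chi(c))$, with offset $-\Lambda j^2-\psi_{\kappa,\chi(c)}(c)$.
- If $j$ is exceptional, the patch $(j+\zeta,a)$ for each positive context $(a,y)$ in that fiber, with offset $-\Lambda j^2-1$.

A template selected for fiber $j$ has score
$$\Lambda(\mu^2+2\zeta\mu)-\Lambda(\mu-j)^2+E,\qquad |E|\le rB.$$
The first term is common to all templates in $T_v$, so we may ignore it. This is why the shift $\zeta$ costs nothing.

At a context in fiber $j$, the background for $j$ now has score zero, and templates selected for other fibers have negative scores. If $j$ is ordinary, its main template has score $g(u,y)\in\{\pm1\}$ by (1). If $j$ is exceptional, each of its patches has score $1$ at its own context and $-1$ elsewhere in the fiber. In both cases the winner has the correct label. Thus $T_v$ fits the row.

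**Counting the experts.** Given $\kappa$, a fiber $j$ satisfies $j+\zeta=i$ with probability at most $1/(nJ)$. There are $J$ fibers. At most $(B/2)^r$ of them are ordinary with a given code, and on average over $\kappa$ at most $J/r$ are exceptional. Since each mask has probability $n^{-2}$, the three bounds $p_\tau$ in the table follow.

For each of the three kinds of template, the numbers $p_\tau$ sum to $(1+1/n)J$. Hence
$$\Phi=(1+1/n)\,J\,(r+O(\log n))=(1+O(1/\log n))\,|Y|.$$
Apply Proposition 5.3 with $h=r+3\log n$. Every Boolean function on the class has a router with at most
$$m_0=(1+O(\delta))\frac{|V||Y|}{n\log n}\tag{2}$$
experts. Summing over classes by Lemma 3.5(a) gives $R(f)\le(1+O(\delta))2^n/(n\log n)$.

Finally, apply this bound in dimension $n-1$ to both halves of the cube and use Lemma 3.5(b). The matching lower bound is Theorem 4.1 with $q=2$. ∎

### 5.4 Proof of Corollary 4.4

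*Proof.* If $N=\nu m$ points are shattered, Theorem 4.1 gives $\nu\le\log(2e)+(n+1)\log(1+\nu)$. This implies $\nu\le n\log n+O(n\log\log n)$. Also $N\le 2^n$.

For the lower bound, divide both halves of the cube into classes as above. Each class has at most $2^{(3+o(1))n/\log n}$ points, so $m/m_0\ge n$. Take $\lfloor m/m_0\rfloor$ classes, or all of them if there are fewer. By (2) and Lemma 3.5, their union is shattered with $m$ prototypes, and it has the required size. ∎

## 6 Conclusion

The hardest Boolean function, like almost every Boolean function, has nearest-neighbor complexity asymptotic to $2^n/(n\log n)$. This closes the gap left by Hajnal, Liu and Turán. Dividing a function into tasks, each with one template and one dictionary, is an asymptotically optimal way to store it in a linear router.

## 7 Limitations

### 7.1 Worst-case functions with many labels

For $q>2$, Theorem 4.3 concerns almost every function. Our masks even out patterns within a row, but they do not even out label frequencies that vary between keys. We have not determined the worst-case constant in this setting.

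### 7.2 Voting and finite dimensions

If the $k$ highest-scoring experts vote, the count in Theorem 4.1 holds with $kN$ in place of $N$. Thus $k=n^{o(1)}$ votes cannot lower the leading term in Theorem 4.2. We do not determine the constant for larger $k$. Our results are asymptotic, and they make no claim about what training finds.

## A Appendix: Proofs

### A.1 Lemmas on routers and chains

*Proof of Lemma 3.5.* (a) For a class $A$, let $d_A(x)$ be the total Hamming distance from the token blocks to their specified centers, and from the unused bits to their specified values. This function is affine on the cube. Hamming codes have minimum distance three, so the class containing $x$ uniquely minimizes $d_A(x)$. Subtract $Md_A$ from every score of the router for $A$, and take the union of these routers with $M$ large.

(b) Take a minimal router for each half. Write its scores as $\langle w,y\rangle+b$, where $y=(x_1,\dots,x_{n-1})-\frac12\mathbf 1$. For small $\eta>0$, replace a score from the half $x_n=c$ by the prototype
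$$\Big(\tfrac12\mathbf 1+\eta w,\ \ c+\sqrt{\tfrac1{16}-2\eta b-\eta^2\|w\|^2}\Big)$$
with the same label. These prototypes are distinct by minimality. The squared distance to an input in the same half is
$$\tfrac{n-1}4+\tfrac1{16}-2\eta(\langle w,y\rangle+b).$$
The squared distance to an input in the other half tends to at least $\frac{n-1}4+\frac9{16}$ as $\eta\to0$. For small $\eta$, the nearest prototypes therefore correspond to the winning experts of the correct half. ∎

*Proof of Lemma 5.1.* **Construction of the features.** For $j\in[D]$ and $0\le i<r$, the function
$$\lfloor(v_j+i)/r\rfloor=b_j+\mathbf 1[a_j\ge r-i]$$
is additive. Summing over $i$ gives $v_j$, so these features determine the key. List them as $z_1,\dots,z_{Dr}$, put $z_0=0$, and define
$$Q=\sum_{0\le a<b\le Dr}(z_a-z_b)^2 .$$
Along a chain $C=\{v^1,\dots,v^t\}$, each feature is nondecreasing and rises by at most one in total. Let $j_a\in\{2,\dots,t,\infty\}$ be the time at which $z_a$ rises, with $\infty$ if it never does.

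**Selecting the chain.** Let $m_{ab}$ and $M_{ab}$ be the minimum and maximum of $z_a-z_b$ on $C$. Since each feature rises at most once, $M_{ab}-m_{ab}\le1$. Every term of
$$G_C=\sum_{a<b}(z_a-z_b-m_{ab})(z_a-z_b-M_{ab})$$
is therefore a nonnegative integer on $V$ and vanishes on $C$.

Suppose that $G_C(v)=0$. Then each difference $z_a(v)-z_b(v)$ has a value attained on $C$. Put $\xi_a=z_a(v)-z_a(v^1)$. The pairs $(0,a)$ show that $\xi_a\in\{0,1\}$, and that $\xi_a=0$ when $j_a=\infty$. The other pairs show that $j_a\le j_b$ implies $\xi_a\ge\xi_b$.

Let $j$ be the largest $j_a$ with $\xi_a=1$, or $j=1$ if there is none. Then $\xi_a=\mathbf 1[j_a\le j]$ for all $a$, so $v=v^j$. Thus $G_C\ge1$ outside $C$. The function $\ell_C=Q-G_C$ is affine in the features, which proves (a).

**Storing values.** For each $2\le j\le t$, some feature has $j_a=j$. On $C$, the function $z_a-z_a(v^1)$ is then the indicator of $\{v^j,\dots,v^t\}$. These indicators and the constants span all functions on $C$, which proves (b). ∎

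### A.2 Lemmas on covering

We first prove a general statement about weighted hypergraphs with large edges.

**Lemma A.1.** *Let $t$ be large and $0<p\le1$. Give the $t$-subsets $e$ of a finite set $V$ weights $w_e\ge0$, and write $w(S)=\sum_{e\supseteq S}w_e$. Suppose that*

- *$w(\{v\})=1$ for every $v$;*
- *$w(S)\le\gamma^{|S|-1}$ for every nonempty $S$, where $\gamma\le pt^{-26}$;*
- *certain $t$-sets, of total weight at most $|V|/t^3$, are forbidden, and the rest are allowed.*

*Let $U$ contain each vertex independently with probability $p$. Then $U$ can be partitioned into singletons and subsets of allowed $t$-sets, with at most $(1+O(1/t))\,p|V|/t$ parts in expectation.*

*Proof.* **Construction of the process.** Put $\eta=t^{-10}$, $\theta=\eta/|V|$ and $p_i=p(1-\theta)^i$. Let $I$ be the first index with $p_I\le p/t^2$. Then $I\theta=O(\log t)$, and $\gamma/p_i\le2t^{-24}$ for $i\le I$.

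Start with $U_0=U$. At step $i<I$, set
$$w^i_e=w_e\,p_i^{1-t}\,\mathbf 1[e\subseteq U_i].$$
Call $v\in U_i$ *good* if $|w^i(\{v\})-1|\le t^{-2}$ and $w^i(\{u,v\})\le\eta$ for all $u\ne v$.

For each $e$, form a *block* from its good vertices, if there are any, with weight $w^i_e/(1+t^{-2})$. Add singleton blocks so that the total weight at every vertex of $U_i$ is exactly one. The blocks then have total weight at most $|V|$, and those containing any given pair have total weight at most $\eta$.

Select at most one block, choosing each with probability $\theta$ times its weight. Remove it to obtain $U_{i+1}$.

**Survival probabilities.** Let $S\subseteq U_i$ with $|S|\le2t$. By the first two Bonferroni inequalities, $S$ survives step $i$ with probability
$$1-|S|\theta+O(t^2\eta\theta)=(1-\theta)^{|S|}\big(1+O(t^2\eta\theta)\big).$$
This holds for every history. Multiplying over the steps gives
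$$\Pr(S\subseteq U_i)=(1+O(t^{-7}))\,p_i^{|S|}\qquad(|S|\le2t,\ i\le I).\tag{3}$$

**Most vertices are good.** Fix $v$. For each $e\ni v$, group the sets $e'\ni v$ by their intersection with $e$. The bound on $w(S)$ gives
$$\Sigma:=\sum_{\substack{e,e'\ni v\\|e\cap e'|\ge2}}w_ew_{e'}\,p_i^{1-|e\cap e'|}\le(1+\gamma/p_i)^{t-1}-1=O(t^{-23}).$$
Let $Z=w^i(\{v\})$, which vanishes when $v\notin U_i$. Applying (3) to the sets $e$ and $e\cup e'$ yields
$$\mathbb EZ=(1+O(t^{-7}))p_i,\qquad \mathbb EZ^2\le(1+O(t^{-7}))(1+\Sigma)p_i,$$
$$\mathbb E\sum_{u\ne v}w^i(\{u,v\})^2\le2t\Sigma p_i=O(t^{-22})p_i .$$
In particular, $\mathbb E(Z-\mathbf 1[v\in U_i])^2=O(t^{-7})p_i$. By Markov's inequality, the probability that $v$ lies in $U_i$ and is not good is $O(t^{-2})p_i$.

**Counting the parts.** Use the selected blocks as parts, but split those coming from forbidden sets into singletons. By (3), the blocks from allowed sets have expected total weight at most $(1+O(t^{-7}))p_i|V|/t$. The blocks from forbidden sets, counted $t$ times each, contribute $O(p_i|V|/t^2)$.

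The added singleton has weight at most $2t^{-2}$ at a good vertex, and weight one at any other vertex of $U_i$. These singletons also contribute $O(p_i|V|/t^2)$ in expectation.

Step $i$ therefore creates at most $(1+O(1/t))\,\theta p_i|V|/t$ parts in expectation, and $\sum_i\theta p_i\le p$. Finally, split $U_I$ into singletons. By (3), this adds $O(p|V|/t^2)$ expected parts. ∎

*Proof of Lemma 5.2.* Nonempty subsets of chains are chains. By coupling, we may therefore assume that every key has probability exactly $p$. Put
$$\lambda=\log(n/h)-4\log\log n,\qquad d=\left\lceil\frac{\log(1/p)+27\log n}{\lambda}\right\rceil .$$
Then $\lambda=(1-O(\delta))\log(n/h)$ and $27\le d=O(h)$. Since $D\ge n/(3\log^2n)$, we have $D/(d\log n)\ge2^\lambda$.

**Construction of a random chain.** Start at $0\in\mathbb Z^D$ and perform $r$ rounds, each of $b=\lfloor(1-1/\log n)D/d\rfloor$ steps. In each step, choose a uniformly random set of $d$ coordinates not yet used in that round, and increase each by one. This gives an increasing sequence $\xi_1,\dots,\xi_t$ in $\{0,\dots,r\}^D$, where
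$$t=rb+1=(1-O(1/\log n))\,n/d,\qquad n^{\epsilon/2}\le t\le n.$$
At least $D/\log n$ coordinates are available at every step. Given the past, any specified next point therefore has probability at most
$$\gamma_0=(d\log n/D)^d\le2^{-\lambda d}\le pn^{-27}.$$

**Construction of the weights.** Identify $V$ with $\mathbb Z_{rL}^D$ and set
$$w_e=\frac1t\sum_{v\in V}\Pr\big(e=\{v+\xi_1,\dots,v+\xi_t\}\big).$$
Translation invariance gives $w(\{v\})=1$.

For a nonempty set $S$, there are at most $t^{|S|}$ ways to assign distinct times to its elements. Given such an assignment and the sequence $\xi$, the earliest element determines $v$. Each later element prescribes the value of $\xi$ at its time in terms of the past, an event of conditional probability at most $\gamma_0$. Hence $w(S)\le(t\gamma_0)^{|S|-1}$, and $t\gamma_0\le pt^{-26}$.

Forbid the sets that are not chains. A translate can fail to be a chain only if some coordinate of $v$ is at least $rL-r$. The forbidden weight is therefore at most $(D/L)|V|/t\le|V|/t^3$.

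Lemma A.1 now gives at most $(1+O(1/\log n))\,p|V|d/n$ chains in expectation. The bound $d\le(\log(1/p)+28\log n)/\lambda$ completes the proof. ∎

### A.3 Proof of Theorem 4.3

*Proof.* Let $f$ be uniformly random. We apply Proposition 5.3 on each class, with $T_v$ determined by the row at $v$. These sets are independent. We will obtain
$$\Phi\le(1+O(1/\log n))\,|Y|\log q,\qquad \log(n/h)=(1-O(\delta))\log(n/\log q).\tag{4}$$

If $\log q\ge\log^2n$, let $Y$ be a single point and use one constant template per label. Then $p_\tau=1/q$ and $h=\log q$ give (4). Assume from now on that $\log q<\log^2n$.

**Construction of the contexts.** Put $b=\lceil\log^5n\rceil$ and $\Delta=\lceil\log^2n\rceil$. Choose a power of two $P\in[\log^{10}n,2\log^{10}n)$. Consider the Reed–Solomon code of evaluations on $\mathbb F_P$ of polynomials of degree less than $\Delta$. It has $P^\Delta\ge nqb$ words, and distinct words of a coset agree in fewer than $\Delta$ positions.

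A context contains $P$ tokens $y\in\mathbb F_P^P$. In binary coordinates, the code is defined by at most $P\log P$ parity checks. Write check $i$ as the parity of a sum of bits $\sigma_i(y)$, which is additive and lies in $[0,P\log P]$. Add one counter $c_i$ of range $L$ for each check. The context uses only polylogarithmically many bits.

A *fiber* is now a level set of the vector $\mu=(\sigma_i(y)+2c_i)_i$. The projection to $y$ maps each fiber injectively into a coset. If all counters of a context are at least $P\log P$ from both ends of their range, its fiber maps onto the whole coset. This holds for all but a $1/n$ fraction of $Y$.

Divide these full fibers into *blocks* of $qb$ contexts. At most $2|Y|/n$ contexts are left outside the blocks.

**Construction of the templates.** Let $S$ be a subset of the fiber $\mu=j$ with $|S|\le\log^7n$. Let $S_i$ be the set of values of token $i$ on $S$. Define the additive function
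$$\beta_S=2\langle j,\mu\rangle-\|j\|^2-\sum_{i=1}^P\mathbf 1[y_i\notin S_i].$$
It equals $\|\mu\|^2$ on $S$. It is at most $\|\mu\|^2-1$ elsewhere. Outside the fiber this follows from $\|\mu-j\|^2\ge1$, and inside it follows from $|S|(\Delta-1)<P$.

For $a\in[q]$, let the template $(S,a)$ have function $q\beta_S+a$ and label $a$. Suppose that the sets of the selected templates cover $Y$ and all offsets are zero. The output at a context is then the largest label whose set contains it.

**Construction of the codebooks.** Call a subset of a block *suitable for $a$* if it contains every context of that block labeled $a$, contains none with a smaller label, and has size at most $\log^7n$. One suitable set for each label reproduces the labels of the block. Put
$$\rho_a=\frac1{\max\{a,\,q/\log n\}},\qquad H_a=\log\frac1{\rho_a}+(a-1)\log\frac1{1-\rho_a},$$
where the second term is zero for $a=1$.

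For $a\ge q/\log n$, we have $H_a=a\log a-(a-1)\log(a-1)$, with $0\log0=0$. For smaller $a$, we have $H_a\le\log(eq)$. Hence
$$\sum_aH_a\le(1+O(1/\log n))\,q\log q.\tag{5}$$

By the Chernoff bound, every label occurs at most $b'=(1+1/\log n)b$ times in a given block, except with probability $q\exp(-\log^3n/3)$. Fix such a labeling. A random subset of density $\rho_a$ meets the first two conditions for suitability with probability at least $2^{-b'H_a}$. Conditional on this, its expected size is at most $b'+b\log n$, so it meets the size condition with probability at least $1/2$.

A list of $\lceil 2n\,2^{b'H_a}\rceil$ independent random subsets thus contains a suitable one with probability at least $1-e^{-n}$. By averaging, we can fix one list for each label so that, with probability at least $1-1/n$ over the labels of the block, every list contains a suitable set. Discard oversized sets, and use the same lists in every block.

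Each key selects the first suitable set from each list. In a block where this fails, and at contexts outside the blocks, it selects correctly labeled singletons instead, indexed as separate templates. The resulting set $T_v$ fits the row.

**Counting the experts.** Let $p_\tau$ be the actual selection probabilities. Nonnegative numbers $p_1,\dots,p_K$ with sum $\pi$ satisfy $\sum_i p_i\log(1/p_i)\le\pi\log(K/\pi)$.

The list for label $a$ in one block therefore contributes at most $b'H_a+O(\log n)$ to $\Phi$. By (5), each block contributes at most $(1+O(1/\log n))\,qb\log q$.

A context inside a block is used as a singleton with probability at most $1/n$, and at most $2|Y|/n$ contexts lie outside. The same inequality bounds the contribution of all singletons by $O(|Y|\log^2n/n)$.

There are at most $|Y|\,2^{O(\log^7n)}$ templates. Put $h=\log^8n$ and raise every $p_\tau$ below $2^{-h}$ to that value. This adds $o(|Y|/n)$ to $\Phi$, and (4) follows.

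**Concentration.** In both cases, Proposition 5.3 and (4) bound the expected sum of the router sizes over all classes by
$$(1+O(\delta))\frac{2^n\log q}{n\log(n/\log q)} .$$
The summands are independent, and each is at most $|V||Y|=2^{o(n)}$. Their sum has variance at most $2^{n+o(n)}$. By Chebyshev's inequality, it exceeds its mean by more than $2^n/n^2$ with probability $o(1)$.

Apply this in dimension $n-1$, with $\epsilon/2$ in place of $\epsilon$, to both halves of the cube. Lemma 3.5 gives the upper bound on $\mathrm{NN}(f)$, and Theorem 4.1 gives the matching lower bound on $R(f)$. ∎
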